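# ON THE SMOOTHNESS NEEDED FOR ASYMPTOTIC NORMALITY OF SCRAMBLED NET QUADRATURE

Claude

*Autonomous unpublished manuscript*

Loh proved that the scrambled $(0,m,s)$ net estimate of an integral is asymptotically normal when the integrand has a nonzero, Hölder continuous mixed derivative of order $s$. This article determines how much smoothness is needed under nested uniform scrambling in a fixed dimension $s\ge2$. Consider integrands with a nonzero $s$-factor interaction whose derivatives of order $s-1$ have modulus of continuity $O(\omega)$, with $\omega$ concave. For any sequence of digital $(t,m,s)$ nets with fixed $t$ and base, the estimate is asymptotically normal for all such integrands if and only if $\omega(h)=O(h(\log 1/h)^{(s-1)/2})$. The condition is also sufficient for arbitrary $(0,m,s)$ nets. For digital nets, its failure produces subsequential limits in the Wiener chaos of order $s$, and Weierstrass functions of smoothness arbitrarily close to $s$ have no normal subsequential limit at all.

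*Key words and phrases.* Asymptotic normality, digital net, modulus of continuity, quasi-Monte Carlo, scrambled net, Wiener chaos.

## 1. Introduction

Suppose that $\mu=\int_{[0,1]^s}f(x)\,dx$ is estimated by averaging $f$ over the $n=b^m$ points of a net in base $b$, scrambled as in Owen (1995). The estimate is unbiased, and for smooth $f$ its variance is $O(n^{-3}(\log n)^{s-1})$ [Owen (1997a, b)]. Loh (2003) proved that it is asymptotically normal for $(0,m,s)$ nets with $b\ge s$, provided that $\partial^sf/\partial x_1\cdots\partial x_s$ is Hölder continuous and not identically zero. Basu and Mukherjee (2017) extended the theorem to smooth integrands on more general product spaces.

The variance has since been studied under weaker smoothness [Yue and Mao (1999), Liu (2025)]. Random linear scrambling, a different randomization, is known to give markedly non-normal errors even for analytic integrands [Pan and Owen (2021b)]. Owen (2025) surveys the consequences for error estimation. We know of no earlier result that locates the smoothness at which Loh's theorem breaks down.

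The purpose of this article is to locate it, for $s\ge2$ and integrands with a nonzero $s$-factor interaction. Theorem 1 shows that no derivative of order $s$ is required. For $(0,m,s)$ nets, and for digital $(t,m,s)$ nets with fixed $t$, it is enough that the derivatives of order $s-1$ have a modulus of continuity satisfying

$$\omega(h)=O\big(h(\log 1/h)^{(s-1)/2}\big)\qquad\text{as }h\to0.\tag{1}$$

If those derivatives are merely Hölder continuous of every exponent below one, Theorem 2 gives normality along a set of $m$ of density one.

Both results are sharp for every such sequence of digital nets, including those of Sobol', Faure and Niederreiter. Theorem 3 supplies a counterexample for each concave modulus that violates (1), however slightly. Theorem 4 shows that with any fixed Hölder exponent below one, normality can fail along every subsequence.

The obstruction has a simple source. At resolution $n^{-1/s}$ a digital net is a union of boundedly many Cartesian products, and scrambling preserves products. An oscillation of $f$ at that resolution therefore contributes products of $s$ independent, nearly normal variables. The logarithm in (1) marks the point at which one such contribution can outweigh the roughly $m^{s-1}$ others.

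Section 2 contains the definitions. Section 3 compares the nested analysis of variance (ANOVA) components of $f$ with its mixed differences. Section 4 proves normality, and Section 5 gives the counterexamples. The more technical proofs are in the Appendix.

Throughout, $b\ge2$, $s\ge2$ and $t\ge0$ are fixed, $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. A vector $u\in\mathbb N_0^s$ is called a level. We write $|u|=\sum_ju_j$ and $|u_J|=\sum_{j\in J}u_j$, and $u_{\min}$, $u_{\max}$ for its extreme coordinates. Inequalities between levels are coordinatewise, $e_j$ is the $j$th unit vector and $\mathbf 1=(1,\dots,1)$. Positive constants $c,C$ may depend on $b,s,t,f,\omega$; further dependence is shown by subscripts.

## 2. Nets, scrambled nets and smoothness classes

A $u$-box is a set $\prod_j[l_jb^{-u_j},(l_j+1)b^{-u_j})\subset[0,1)^s$ with integers $l_j$. Points are specified by their base $b$ digits, which decide membership in boxes.

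DEFINITION. Points $A_1,\dots,A_n$, where $n=b^m$, form a $(t,m,s)$ net if each $u$-box with $|u|=m-t$ contains $b^t$ of them. The net is *digital* if $b$ is a prime power and, with digits identified with elements of $\mathbb F_b$, its points can be indexed by $z\in\mathbb F_b^m$ so that every digit is linear in $z$. A sequence of nets, one for each large $m$, is *admissible* if it consists of $(0,m,s)$ nets (in which case $t=0$) or of digital $(t,m,s)$ nets.

See Niederreiter (1992) for constructions. In an admissible net all nonempty $u$-boxes contain the same number $N(u)$ of points, and this number is a power of $b$. It is nonincreasing in $u$, equals $b^{m-|u|}$ if $|u|\le m-t$, and is at most $b^t$ otherwise.

For each coordinate $j$ and finite digit string $a$, take an independent uniform permutation $\pi_{j;a}$ of the digits. It has *depth* $k$ if $a$ has length $k-1$. The scrambled point $X_i$ is obtained by applying $\pi_{j;a}$ to each digit of $A_{i,j}$, where $a$ is the string of original digits preceding it. Each $X_i$ is uniform on the cube. Put

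$$S(f)=\sum_{i=1}^nf(X_i)-n\int f,\qquad W=\frac{S(f)}{\|S(f)\|_2}.$$

Thus $W$ is the standardized quadrature error. In each theorem below, the proof shows that the denominator is positive for all large $m$ under consideration.

DEFINITION. A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. The class $C^{s-1,\omega}$ consists of those $f\in C^{s-1}([0,1]^s)$ whose derivatives $F$ of order $s-1$ satisfy $|F(x)-F(y)|\le C\omega(\|x-y\|)$. For $s-1<\beta<s$, we write $C^\beta$ for the class with $\omega(h)=h^{\beta-s+1}$.

DEFINITION. The integrand is *nondegenerate* if it is not a sum of functions of at most $s-1$ variables, that is, if its $s$-factor interaction is nonzero.

For smooth $f$ this is Loh's condition that the mixed derivative of order $s$ not vanish identically. We shall write

$$\Lambda(k)=b^k\omega(b^{-k}).$$

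By concavity $\Lambda$ is nondecreasing, and (1) is equivalent to $\Lambda(k)^2=O(k^{s-1})$.

## 3. Nested ANOVA decomposition and mixed differences

Let $P_k$ average a function on $[0,1)$ over the $b$-adic intervals of length $b^{-k}$. Put $\Delta_0=P_0$ and $\Delta_k=P_k-P_{k-1}$, and define

$$f_u=(\Delta_{u_1}\otimes\cdots\otimes\Delta_{u_s})f,\qquad Z_u=\sum_{i=1}^nf_u(X_i).$$

Then $S(f)=\sum_{u\ne0}Z_u$ in $L^2$, and $f$ is nondegenerate exactly when $f_u\ne0$ for some $u\in\mathbb N^s$. The next lemma rests on the gain coefficients of Owen (1997a); for their behavior on digital nets see also Pan and Owen (2021a).

LEMMA 1. *For an admissible net and $f\in L^2$, the $Z_u$ are uncorrelated and $EZ_u^2=n\Gamma_u\|f_u\|_2^2$, where $\Gamma_u$ does not depend on $f$. Moreover:*

(i) *$0\le\Gamma_u\le C$, and $\Gamma_u=0$ if $0<|u|\le m-t$. In particular, $\|S(g)\|_2\le C\sqrt n\|g\|_2$ for all $g\in L^2$.*

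(ii) *If $|u|\ge m$ and $R\in\mathbb N$, there is $k\in\{0,R,\dots,tR\}$ such that $\Gamma_{u+k\mathbf 1+w}\ge1$ for all $w\in\{1,\dots,R\}^s$.*

(iii) *If $u_{\min}>q$ and $sq\le m-t$, then the conditional expectation of $Z_u^2$ given the permutations of depth at most $q$ equals $EZ_u^2$.*

PROOF. Owen (1997a) showed that $Ef_u(X_i)f_v(X_{i'})=0$ for $u\ne v$ and that

$$Ef_u(X_i)f_u(X_{i'})=\|f_u\|_2^2\prod_{j:u_j>0}\frac{b\chi_j(u_j)-\chi_j(u_j-1)}{b-1},\tag{2}$$

where $\chi_j(k)$ indicates that $A_{i,j}$ and $A_{i',j}$ share their first $k$ digits. Let $d$ be the number of nonzero coordinates of $u$. For every $i$, the sum over $i'$ of the product in (2) is

$$\Gamma_u=(b-1)^{-d}\sum_{\epsilon\in\{0,1\}^s,\ \epsilon\le u}(-1)^{|\epsilon|}b^{d-|\epsilon|}N(u-\epsilon).\tag{3}$$

This gives (i).

The $t+2$ numbers $N(u+lR\mathbf 1)$, $0\le l\le t+1$, are nonincreasing and lie in $\{1,b,\dots,b^t\}$. Two consecutive ones coincide, and $N$ is constant on the cube of levels between them. Now (3) gives (ii).

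In (iii), points in different $q\mathbf 1$-boxes give conditionally uncorrelated terms, and the product in (2) vanishes for them. Within a box with scrambled image $B$, formula (2) holds conditionally, by rescaling, with $b^{sq}\int_Bf_u^2$ in place of $\|f_u\|_2^2$. Each box has $nb^{-sq}$ points, so summation gives $n\Gamma_u\|f_u\|_2^2$. □

For rough $f$, the normalized components $\eta_u=b^{|u|}\|f_u\|_2$ need not vary regularly with $u$. We compare them with a monotone quantity. Let $D_kg\in\mathbb R^{b^k-1}$ be $b^{k/2}$ times the vector of differences between consecutive values of $P_kg$. Using the Euclidean norm, define

$$\theta_u=\|(D_{u_1}\otimes\cdots\otimes D_{u_s})f\|\quad(u\in\mathbb N^s),\qquad\Theta(m)=\sum_{u\in\mathbb N^s,\ |u|=m}\theta_u^2.$$

LEMMA 2. *Let $f$ be continuous on $[0,1]^s$ and let $u,v\in\mathbb N^s$. Then $\eta_u\le C\theta_u$, and $\theta_u\le\theta_v$ whenever $u\le v$. Furthermore,*

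$$\theta_u\le2^{s/2}\sum_{w\in\mathbb N^s}b^{-|w|/2}\eta_{u+w}.\tag{4}$$

LEMMA 3. *Let $f\in C^{s-1,\omega}$.*

(i) *$\|f_u\|_\infty\le Cb^{-|u|}\Lambda(u_{\min})$ for $u\in\mathbb N_0^s$, and $\theta_u\le C\Lambda(u_{\min})$ for $u\in\mathbb N^s$.*

(ii) *If $u\in\mathbb N^s$, $i\ne j$ and $u_i\le u_j$, then for every $r\ge0$,*

$$\theta_{u+re_j}\le\theta_u+C\Lambda(u_j)b^{-(u_j-u_i)/2}.$$

Both lemmas are proved in the Appendix. By Lemma 2, $\Theta$ is nondecreasing. If $f$ is nondegenerate, then $\theta_u\ge c$ once $u_{\min}$ is large, and so

$$\Theta(m)\ge cm^{s-1}\qquad\text{for large }m.\tag{5}$$

## 4. Asymptotic normality

The following two theorems are the positive results of this article.

THEOREM 1. *Let $s\ge2$, let $\omega$ satisfy (1) and let $f\in C^{s-1,\omega}$ be nondegenerate. For every admissible sequence of nets, $W$ converges in distribution to the standard normal law as $m\to\infty$.*

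THEOREM 2. *Let $s\ge2$ and let $f$ be nondegenerate and belong to $C^\beta$ for every $\beta\in(s-1,s)$. There is a set $\mathcal M\subset\mathbb N$ of density one, depending only on $f$ and $b$, such that for every admissible sequence of nets, $W$ converges to the standard normal law as $m\to\infty$ in $\mathcal M$.*

We begin with a criterion that does not mention smoothness. As in Loh (2003), levels with a small coordinate are set aside and the rest are treated through fourth moments. For the role of fourth moments in degenerate multilinear forms, see de Jong (1990).

PROPOSITION 1. *Fix $R$ and an admissible sequence of nets, and let $m\to\infty$ through any set. Let $q=q_m\ge1$ satisfy $sq\le m-t$, and let*

$$\mathcal U=\{u:u_{\min}>q,\ m-t<|u|\le m+R\},\qquad V^2=\sum_{u\in\mathcal U}EZ_u^2>0.$$

*Put $\tau_u=\sqrt n\|f_u\|_2/V$, $M_u=\sqrt n\|f_u\|_\infty/V$ and $M=\sum_{\mathcal U}M_u$. Suppose that*

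$$\sum_{\mathcal U}\tau_u^2=O(1),\qquad M^4b^{-q}\to0,\qquad\max_{J,k}\sum_{u\in\mathcal U,\ |u_J|=k}\tau_u^2\to0,\tag{6}$$

*where $J$ ranges over nonempty proper subsets of $\{1,\dots,s\}$. Then $V^{-1}\sum_{\mathcal U}Z_u$ converges to the standard normal law.*

The proof is in the Appendix. The next result reduces normality to slow growth of the single sequence $\Theta$.

PROPOSITION 2. *Let $f\in C^{s-1,\omega}$ be nondegenerate, with $\log\Lambda(k)=o(k)$. Let $m\to\infty$ through a set along which*

$$\sup_{r\ge0}\frac{\Theta(m+r)}{b^{r/2}\Theta(m)}=O(1),\qquad\limsup_m\frac{\Theta(m+r)}{\Theta(m)}\le s\quad\text{for each }r\ge0.\tag{7}$$

*Then, for every admissible sequence of nets, $W$ converges to the standard normal law along this set.*

PROOF. Write $\mathcal V=n\|S(f)\|_2^2$. By Lemma 1,

$$\mathcal V=\sum_{|u|>m-t}\Gamma_ub^{-2(|u|-m)}\eta_u^2.\tag{8}$$

*Step 1.* We first show that $\mathcal V\ge c\Theta(m)$. Fix $R$. For $u\in\mathbb N^s$ with $|u|=m$, choose $k$ as in Lemma 1(ii). Lemma 2 gives

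$$\theta_u\le\theta_{u+k\mathbf 1}\le C\sum_{w\in\{1,\dots,R\}^s}\Gamma_{u+k\mathbf 1+w}^{1/2}\,\eta_{u+k\mathbf 1+w}+C\sum_{w\in\mathbb N^s,\ |w|>R}b^{-|w|/2}\theta_{u+tR\mathbf 1+w}.$$

There are at most $t+1$ values of $k$. Taking $\ell^2$ norms over $u$ and using (8), we obtain

$$\Theta(m)^{1/2}\le C_R\mathcal V^{1/2}+C\sum_{r>R}r^{s-1}b^{-r/2}\Theta(m+stR+r)^{1/2}.$$

By (7) and dominated convergence, the last term divided by $\Theta(m)^{1/2}$ has upper limit at most $C\sqrt s\sum_{r>R}r^{s-1}b^{-r/2}$. This is below $1/2$ for large $R$, which proves the claim.

*Step 2.* Now let $R$ be arbitrary and put

$$q=\big\lceil5\log_b\big(m^s(1+\Lambda(2m))\big)\big\rceil=o(m).$$

We bound the contribution to (8) of the levels outside $\mathcal U$. Those with $u_{\min}=0$ contribute $O(m^{s-2})$ by Lemma 3(i), which is $o(\Theta(m))$ by (5). Those in $\mathbb N^s$ with $|u|>m+R$ contribute at most $Cb^{-R}\Theta(m)$ by (7).

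There remain the levels with $1\le u_{\min}\le q$ and $|u|=m'$, where $m-t<m'\le m+R$. Choose $i,j$ with $u_i=u_{\min}$ and $u_j=u_{\max}\ge m'/s$. For large $m$ they are distinct. Fix $K\in\mathbb N$. Applying Lemma 3(ii) at $u-lqe_j$ and then monotonicity, we get

$$\theta_u\le\theta_{u+lq(e_i-e_j)}+O(b^{-m/(3s)}),\qquad1\le l\le K.$$

For fixed $i,j$, the map $(u,l)\mapsto u+lq(e_i-e_j)$ is injective, since the $i$th coordinate of the image determines $l$. Summing over these levels gives

$$K\sum\theta_u^2\le2s^2\Theta(m')+o(1).$$

As $K$ is arbitrary, they contribute $o(\Theta(m))$.

By Step 1, for each large fixed $R$ we now have $nV^2\ge c\Theta(m)$ and

$$\Big\|W-V^{-1}\sum_{\mathcal U}Z_u\Big\|_2^2\le Cb^{-R}+o(1).\tag{9}$$

*Step 3.* We verify (6). Since $\tau_u^2\le C\theta_u^2/\Theta(m)$, its first part follows from (7). Lemma 3(i) gives $M\le C_Rm^{s-1}\Lambda(2m)$, so the second follows from the choice of $q$.

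For the third, take $i\in J$, $j\notin J$ and $K\in\mathbb N$. On the levels with $|u|=m'$ and $|u_J|=k$, the map

$$(u,l)\mapsto u+le_i+(K-l)e_j,\qquad0\le l\le K,$$

is injective and does not decrease $\theta$. Therefore, uniformly in $k$,

$$\sum_{|u|=m',\ |u_J|=k}\theta_u^2\le\frac{\Theta(m'+K)}{K+1}\le\frac{s+o(1)}{K+1}\,\Theta(m).$$

Since $K$ is arbitrary, (6) holds. Apply Proposition 1 and then let $R\to\infty$ in (9). □

PROOF OF THEOREM 1. It suffices to verify (7) along all integers. Let $\theta_\infty=\sup_u\theta_u>0$. By monotonicity, $\theta_u\to\theta_\infty$ as $u_{\min}\to\infty$. If $\theta_\infty<\infty$, then $\Theta(m)\sim\theta_\infty^2m^{s-1}/(s-1)!$, and (7) follows.

If $\theta_\infty=\infty$, then $\Theta(m)/m^{s-1}\to\infty$. Hence (1) gives

$$\Lambda(m+r)^2=o(\Theta(m))\qquad\text{for each fixed }r.\tag{10}$$

Given $v\in\mathbb N^s$ with $|v|=m+r$, let $u(v)=v-re_j$, where $j$ is the first index with $v_j=v_{\max}$. For large $m$ we have $u(v)\in\mathbb N^s$ and

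$$\theta_v\le\theta_{u(v)}+C_r\Lambda(m+r)b^{-(v_{\max}-v_{\min})/2}.$$

This follows from Lemma 3(ii) if $v_{\max}-v_{\min}>r$, and from Lemma 3(i) otherwise. The map $v\mapsto u(v)$ is at most $s$-to-one, and at most $(2g+1)^s$ of the levels $v$ have $v_{\max}-v_{\min}=g$. Minkowski's inequality yields

$$\Theta(m+r)^{1/2}\le(s\Theta(m))^{1/2}+C_r\Lambda(m+r).$$

With (10), this proves the second part of (7).

Choose $r_0$ with $b^{r_0/2}>s$. Then $\Theta(m+r_0)\le b^{r_0/2}\Theta(m)$ for all large $m$. Iteration and monotonicity give the first part. □

PROOF OF THEOREM 2. For each $\alpha\in(0,1)$ let $C_\alpha\ge1$ be an $\alpha$-Hölder constant for the derivatives of order $s-1$. Then $\omega(h)=\inf_\alpha C_\alpha h^\alpha$ is a modulus, $f\in C^{s-1,\omega}$ and $\log\Lambda(k)=o(k)$. By (5) and Lemma 3(i), $H(m)=\log_b\Theta(m)$ is defined from some $m_0$ on, is nondecreasing and is $o(m)$.

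For $\varepsilon>0$, let $\mathcal B_\varepsilon$ be the set of $m\ge m_0$ such that $H(m+r)>H(m)+\varepsilon r$ for some $r\ge1$. Working from left to right, cover $\mathcal B_\varepsilon\cap[m_0,T]$ by disjoint intervals $[m,m+r)$ with this property and with $m\le T$. Their total length $\ell$ satisfies

$$\varepsilon\ell\le H(T+\ell)-H(m_0)=o(T+\ell),$$

so $\ell=o(T)$. Thus $\mathcal B_\varepsilon$ has density zero.

A diagonal argument gives a set of density zero that contains all but finitely many elements of each $\mathcal B_{1/k}$. Along its complement $\mathcal M$, (7) holds and Proposition 2 applies. □

## 5. Wiener chaos limits

The $s$th Wiener chaos of a centered Gaussian family is the orthogonal complement, within the $L^2$ closure of the polynomials of degree at most $s$, of the polynomials of lower degree. It contains every product of $s$ independent members of the family. Each nonzero element $Y$ satisfies $P(|Y|>y)\ge\exp(-C_Yy^{2/s})$ for large $y$ [Janson (1997), Theorem 6.12]. Since $s\ge2$, such a $Y$ is not normal. If $EY^2=1$, we call its distribution a *chaos law*.

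Our examples are built from the orthonormal functions

$$\psi_L(x)=\prod_{j=1}^s\sqrt2\sin(2\pi b^Lx_j),\qquad L\ge0.$$

THEOREM 3. *Let $s\ge2$ and let $\omega$ be a modulus for which (1) fails. For every sequence of digital $(t,m,s)$ nets there is a nondegenerate $f\in C^{s-1,\omega}$ such that $W$ converges to a chaos law along a subsequence.*

Together with Theorem 1, this gives the main result.

COROLLARY. *Fix $s\ge2$, a modulus $\omega$ and a sequence of digital $(t,m,s)$ nets. The estimate is asymptotically normal for every nondegenerate $f\in C^{s-1,\omega}$ if and only if $\omega(h)=O(h(\log1/h)^{(s-1)/2})$.*

THEOREM 4. *Let $s\ge2$, $s-1<\beta<s$ and $f=\sum_{L\ge0}b^{-\beta L}\psi_L$. Then $f\in C^\beta$ is nondegenerate. For every sequence of digital $(t,m,s)$ nets, each subsequence of $W$ has a further subsequence converging to a chaos law. In particular, with $\Phi$ the standard normal distribution function,*

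$$\liminf_{m\to\infty}\ \sup_z|P(W\le z)-\Phi(z)|>0.$$

Both theorems use the following proposition, which is proved in the Appendix.

PROPOSITION 3. *Consider digital $(t,m,s)$ nets and integers $L(m)$ with $sL(m)-m$ bounded. Every subsequence has a further subsequence along which the finite-dimensional distributions and the covariances of*

$$\big(n^{-1/2}S(\psi_{L(m)+r})\big)_{r\in\mathbb Z}$$

*converge to those of a family $(Y_r)$ in the $s$th chaos of a single Gaussian family.*

We also need some variance bounds. The component $(\psi_L)_u$ vanishes unless $u_{\min}>L$, and the mean value theorem gives

$$\|(\psi_L)_u\|_2\le Cb^{sL-|u|},\qquad\|\psi_L-P_{L+K}^{\otimes s}\psi_L\|_2\le Cb^{-K}.\tag{11}$$

By Lemma 1(i), it follows that

$$\|S(\psi_L)\|_2\le C\sqrt n\,(1+d)^{(s-1)/2}b^{-d},\qquad d=\max(m-sL,0).\tag{12}$$

Given $R$, apply Lemma 1(ii) with $u=\lceil m/s\rceil\mathbf 1$. This yields $L=L(m)$ with $0\le L-\lceil m/s\rceil\le tR$ and the following property. If $\Pi$ is the orthogonal projection onto the levels $L\mathbf 1+\{1,\dots,R\}^s$, then

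$$\|S(g)\|_2\ge\sqrt n\|\Pi g\|_2\quad(g\in L^2),\qquad\|\psi_L-\Pi\psi_L\|_2\le Cb^{-R}.\tag{13}$$

PROOF OF THEOREM 3. Fix $R$ so large that $\|\Pi\psi_{L(m)}\|_2\ge1/2$. Since (1) fails and $\Lambda$ is nondecreasing,

$$\limsup_{m\to\infty}\ \Lambda(L(m))/m^{(s-1)/2}=\infty.\tag{14}$$

For integers $m_1<m_2<\cdots$ to be chosen, put

$$L_k=L(m_k),\qquad c_k=2^{-k}b^{-sL_k}\Lambda(L_k),\qquad f=\sum_{k\ge1}c_k\psi_{L_k}.$$

The derivatives of order at most $s-1$ of the $k$th term are $O(2^{-k})$. Over a distance $h$, those of order $s-1$ change by at most

$$C2^{-k}\omega(b^{-L_k})\min(1,b^{L_k}h)\le C2^{-k}\omega(h),$$

because $\omega$ is concave and nondecreasing. Hence $f\in C^{s-1,\omega}$.

At $m=m_k$, (13) gives

$$\|S(c_k\psi_{L_k})\|_2\ge c_k\sqrt n/2\ge c2^{-k}\Lambda(L_k)n^{-1/2}.\tag{15}$$

By (12), the terms with index below $k$ contribute to $S(f)$ a variable of norm at most $C_km_k^{(s-1)/2}n^{-1/2}$, where $C_k$ depends only on the earlier choices. By (14) we can choose $m_k$ so that this is at most $1/k$ times the right-hand side of (15).

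Since $b^{-sL}\Lambda(L)\to0$, we can also require $L_k>L_{k-1}$ and $c_k\le c_{k-1}/k$. By Lemma 1(i), the terms with index above $k$ then contribute a variable of norm at most $C\sqrt n\,c_k/k$.

Consequently, along $m=m_k$,

$$\big\|W-S(\psi_{L_k})/\|S(\psi_{L_k})\|_2\big\|_2\to0.$$

By Proposition 3, a further subsequence converges to $Y_0/\|Y_0\|_2$, where $\|Y_0\|_2\ge1/2$. Finally, $f$ is nonzero and all its components have levels in $\mathbb N^s$, so it is nondegenerate. □

PROOF OF THEOREM 4. Put $\alpha=\beta-s+1\in(0,1)$. Over a distance $h$, the derivatives of order $s-1$ change by at most $C\sum_Lb^{-\alpha L}\min(1,b^Lh)\le Ch^\alpha$. Thus $f\in C^\beta$, and it is nondegenerate as before.

Let $L=L(m)$ and let $Q$ project onto the levels with $u_{\min}>L$. By (11), $\|Q\psi_l\|_2\le C\min(1,b^{-s(L-l)})$. Since $0<\beta<s$, we get $\|Qf\|_2\le Cb^{-\beta L}$, with $C$ independent of $R$. For a large fixed $R$, therefore,

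$$\|\Pi f\|_2\ge\langle f,\Pi\psi_L\rangle=b^{-\beta L}-\langle Qf,\psi_L-\Pi\psi_L\rangle\ge b^{-\beta L}/2.$$

By (13), the variable

$$b^{\beta L}n^{-1/2}S(f)=\sum_{r\ge-L}b^{-\beta r}n^{-1/2}S(\psi_{L+r})\tag{16}$$

has norm at least $1/2$. By (12), its $r$th term has norm at most $Cb^{-\beta r}$ for $r\ge0$ and at most $C_R|r|^sb^{-(s-\beta)|r|}$ for $r<0$. These bounds are summable and do not depend on $m$.

Along any subsequence supplied by Proposition 3, the distribution and the second moment of (16) therefore converge to those of $Y=\sum_rb^{-\beta r}Y_r$. This is a nonzero element of the $s$th chaos, and $W$ converges to $Y/\|Y\|_2$. □

REMARK. Digital $(0,m,s)$ nets exist for all $m$ when $b\ge s$ is a prime power [Niederreiter (1992), Chapter 4]. The counterexamples therefore occur within the class of nets considered by Loh. Proposition 3 does use linearity, and we make no claim that (1) is necessary for each individual sequence of nondigital nets.

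## APPENDIX

PROOF OF LEMMA 2. The norm of a tensor product of Hilbert space operators is the product of their norms, so we first work in one variable.

On an interval of length $b^{1-k}$, each value of $\Delta_kg$ is a combination, with coefficients in $[-1,1]$, of the $b-1$ interior differences of $P_kg$. Hence $b^k\Delta_k=U_kD_k$ with $\|U_k\|\le b$, and $\eta_u\le b^s\theta_u$.

The differences $d_l$ of $P_kg$ and $d_l'$ of $P_{k+1}g$ are related by

$$d_l=\sum_{|i|<b}(1-|i|/b)\,d'_{bl+i}.$$

The weights for each $l$ sum to $b$, and each fine difference receives total weight at most one. By the Cauchy–Schwarz inequality, $D_k=U_k'D_{k+1}$ with $\|U_k'\|\le1$. This proves monotonicity.

For a step function $h$, let $\nabla_kh$ be $b^{k/2}$ times the vector of its jumps at the points $lb^{-k}$, $0<l<b^k$. Then $D_k=\nabla_kP_k$. On the range of $P_{k'}$, where $k'>k$, we have $\|\nabla_k\|\le\sqrt2\,b^{(k+k')/2}$. For $K>u_{\max}$,

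$$\bigotimes_j(\nabla_{u_j}P_K-D_{u_j})f=\sum_{u+\mathbf 1\le v\le K\mathbf 1}\Big(\bigotimes_j\nabla_{u_j}\Big)f_v.$$

The norm of the right-hand side is at most the bound in (4). Expand the left-hand side and let $K\to\infty$. By uniform continuity of $f$, every term containing a factor $\nabla_{u_j}P_K$ tends to zero. The remaining term has norm $\theta_u$. □

PROOF OF LEMMA 3. Let $\varphi_{k,l}$ be the symmetric triangular probability density on $[(l-1)b^{-k},(l+1)b^{-k}]$. For $g\in C^1[0,1]$,

$$(D_kg)_l=b^{-k/2}\int g'\varphi_{k,l},\qquad\sum_lb^{-k}\varphi_{k,l}\le1.\tag{17}$$

Let $u\in\mathbb N^s$, fix $i$, and let $F$ be the derivative of $f$ taken once in each variable other than $x_i$. By (17), each entry of $(\bigotimes_jD_{u_j})f$ equals $b^{u_i-|u|/2}$ times an average of the increments

$$F(x+b^{-u_i}e_i)-F(x).\tag{18}$$

It is therefore at most $Cb^{-|u|/2}\Lambda(u_i)$ in absolute value. There are fewer than $b^{|u|}$ entries, which gives the bound on $\theta_u$. The description of $\Delta_kg$ in the preceding proof gives the bound on $\|f_u\|_\infty$. If some coordinates of $u$ are zero, integrate out those variables and use (17) in all the others, of which there are at most $s-1$. This proves (i).

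For (ii), define the vector-valued function

$$G(y)=\Big(\bigotimes_{l\ne j}D_{u_l}\Big)\frac{\partial f}{\partial x_j}\Big|_{x_j=y},$$

which does not depend on $u_j$. Each entry is $b^{u_i-(|u|-u_j)/2}$ times an average of (18) over $\{x_j=y\}$, with weights independent of $y$. Hence

$$\|G(y)\|\le C\Lambda(u_i),\qquad\|G(y)-G(y')\|\le Cb^{u_i}\omega(|y-y'|).$$

By (17) and Jensen's inequality, $\theta_{u+re_j}\le\|G\|_{L^2}$ for every $r\ge0$.

Put $k=u_j$. Let $\tilde G$ equal $\int G\varphi_{k,l}$ on $[lb^{-k},(l+1)b^{-k})$ for $0<l<b^k$, and zero on $[0,b^{-k})$. Then $\|\tilde G\|_{L^2}=\theta_u$, while

$$\|G-\tilde G\|_{L^2}\le Cb^{u_i}\omega(2b^{-k})+Cb^{-k/2}\Lambda(u_i)\le C\Lambda(k)b^{-(k-u_i)/2}.$$

This proves (ii). □

PROOF OF PROPOSITION 1. Rescale $f$ so that $V=1$. All levels in this proof belong to $\mathcal U$.

*Step 1.* We claim that for every nonrandom $\mathcal I\subset\{1,\dots,n\}$,

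$$E\Big(\sum_{i\in\mathcal I}f_u(X_i)\Big)^4\le CE\Big(\sum_{i\in\mathcal I}f_u(X_i)^2\Big)^2.\tag{19}$$

Condition on all permutations except those of depth $u_j$ in coordinate $j$, $1\le j\le s$. For a $(u-\mathbf 1)$-box $B$, let $\zeta_B$ be the part of the sum with $A_i\in B$. It depends on one remaining permutation for each side of $B$, and it has mean zero in each of these separately.

By symmetrization, independent centered Euclidean vectors satisfy $E\|\sum\xi_l\|^4\le48E(\sum\|\xi_l\|^2)^2$. Applying this conditionally in each coordinate in turn gives $E(\sum_B\zeta_B)^4\le48^sE(\sum_B\zeta_B^2)^2$. Each $B$ contains at most $b^{t+s}$ points, and (19) follows.

Put $\lambda_u=\tau_u+n^{-1/4}M_u$ on $\mathcal U$ and $\lambda_u=0$ elsewhere. From (19) and Lemma 1(i), applied to $f_u^2$,

$$\|Z_u\|_4\le C\lambda_u.\tag{20}$$

Since $M^4/n\to0$, the first and third parts of (6) hold for $\lambda$ as well:

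$$\sum\lambda_u^2=O(1),\qquad\delta:=\max_{J,k}\sum_{|u_J|=k}\lambda_u^2\to0.$$

*Step 2.* Call a permutation *deep* if its depth exceeds $q$. Fix $j$, and let $\mathcal H_j$ be generated by everything except the deep permutations of coordinate $j$. For each of the $b^q$ $b$-adic intervals $I$ of length $b^{-q}$, let $Z_u^I$ be the part of $Z_u$ with $A_{i,j}\in I$. Given $\mathcal H_j$, the vectors $(Z_u^I)_u$ are centered and independent over $I$. By (19), $\|Z_u^I\|_4\le Cb^{-q/2}M_u$. Also,

$$E(Z_uZ_v\mid\mathcal H_j)=0\qquad\text{if }u_j\ne v_j,\tag{21}$$

as is seen by averaging over the permutations of depth $\max(u_j,v_j)$ in coordinate $j$.

The conditional moment $E(Z_uZ_{u'}Z_vZ_{v'}\mid\mathcal H_j)$ is the sum of three products of conditional covariances and a conditional fourth cumulant. The cumulant is additive over $I$. By Hölder's inequality its $L^1$ norm is at most

$$4\sum_I\|Z_u^I\|_4\|Z_{u'}^I\|_4\|Z_v^I\|_4\|Z_{v'}^I\|_4\le Cb^{-q}M_uM_{u'}M_vM_{v'}.\tag{22}$$

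Call $(u,u',v,v')$ *paired* if in every coordinate its four entries can be split into two equal pairs. If it is not paired, (21) and (22) give

$$|EZ_uZ_{u'}Z_vZ_{v'}|\le Cb^{-q}M_uM_{u'}M_vM_{v'}.\tag{23}$$

Suppose next that $u_j\ne v_j$ for every $j$. Let $Z_v^{(j)}$ be $Z_v$ computed with independent copies of the deep permutations in coordinates $1,\dots,j$. Include in $\mathcal H_j$ the copies belonging to other coordinates. The same expansion, applied to $Z_u,Z_u,Z_v^{(j-1)},Z_v^{(j-1)}$, shows that $E[Z_u^2(Z_v^{(j-1)})^2]$ is within $Cb^{-q}M_u^2M_v^2$ of

$$E\big[E(Z_u^2\mid\mathcal H_j)\,E\big((Z_v^{(j-1)})^2\mid\mathcal H_j\big)\big]=E\big[Z_u^2(Z_v^{(j)})^2\big].$$

The variables $Z_u$ and $Z_v^{(s)}$ are independent given the permutations of depth at most $q$. After $s$ steps, Lemma 1(iii) therefore gives

$$|EZ_u^2Z_v^2-EZ_u^2\,EZ_v^2|\le Cb^{-q}M_u^2M_v^2.\tag{24}$$

*Step 3.* Put $d_k=\sum_{u_1=k}Z_u$. These are martingale differences if we first reveal coordinates $2,\dots,s$ and then reveal coordinate 1 by increasing depth. We have $E\sum d_k^2=1$ and

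$$E\Big(\sum_kd_k^2\Big)^2=\sum_{u_1=u_1',\ v_1=v_1'}EZ_uZ_{u'}Z_vZ_{v'}.\tag{25}$$

By (23), the absolute values of the unpaired terms sum to $O(b^{-q}M^4)=o(1)$.

For a paired term, let $J=\{j:u_j=u_j',\ v_j=v_j'\}$, which contains 1. Suppose first that $J$ is proper. Split the other coordinates into two groups according to the pairing that occurs; there are boundedly many such splittings. With $x,x'$ indexed by $J$, the four levels take the form

$$u=(x,y,z),\quad u'=(x,y',z'),\quad v=(x',y,z'),\quad v'=(x',y',z).$$

Because $2(|x|-|x'|)=|u|+|u'|-|v|-|v'|$, we have $\big||x|-|x'|\big|\le R+t$. Put $\rho(x)=\sum_{y,z}\lambda_{(x,y,z)}^2$. For fixed $x,x'$, the Cauchy–Schwarz inequality gives

$$\sum_{y,z,y',z'}(\lambda_u\lambda_{u'})(\lambda_v\lambda_{v'})\le\rho(x)\rho(x').$$

By (20), the absolute values of these terms sum to at most

$$C\sum_{||x|-|x'||\le R+t}\rho(x)\rho(x')\le C_R\,\delta\sum\lambda_u^2=o(1).$$

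If $J$ is the full set, the term is $EZ_u^2Z_v^2$. Such terms with $u_j=v_j$ for some $j$ sum to $O(\delta)$ by (20). By (24), the remaining ones sum to at most $1+o(1)$. Hence $\sum d_k^2\to1$ in $L^2$.

The sum $\sum Ed_k^4$ is the part of (25) with $u_1=v_1$. It contains no term of the last kind, so it tends to zero. Thus $\max_k|d_k|$ is bounded in $L^2$ and tends to zero in probability, while $\sum d_k^2\to1$ in probability. For a martingale difference array these three conditions imply that $\sum d_k$ converges to the standard normal law [McLeish (1974), Theorem 2.3]. □

PROOF OF PROPOSITION 3. Fix $r$, and put $L=L(m)+r$ and $p=L+K$, where $K\ge1$ is fixed and so large that $sp\ge m$ for all $m$. Truncated to $p$ digits in each coordinate, the net covers a linear subspace of $(\mathbb F_b^p)^s$ exactly $N(p\mathbf 1)\le b^t$ times. The codimension

$$\kappa=sp-m+\log_bN(p\mathbf 1)$$

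is bounded in $m$. Write the subspace as $\{(a_1,\dots,a_s):\sum_jB_ja_j=0\}$, with linear maps $B_j:\mathbb F_b^p\to\mathbb F_b^\kappa$.

Regard $g=P_p(\sqrt2\sin(2\pi b^L\,\cdot))$ as a function of $p$ digits. It has mean zero and depends only on the last $K$ of them. Let $T_j$ denote the scrambling of coordinate $j$. Then

$$n^{-1/2}S(P_p^{\otimes s}\psi_L)=N(p\mathbf 1)\,b^{(sL-m)/2}\sum_{\substack{y_1,\dots,y_s\in\mathbb F_b^\kappa\\y_1+\cdots+y_s=0}}\ \prod_{j=1}^s\xi_{j,y_j},\tag{26}$$

where

$$\xi_{j,y}=b^{-L/2}\sum_{a:\,B_ja=y}g(T_ja).$$

Group the last sum by the first $L$ digits of $a$. The $b^L$ groups depend on disjoint sets of permutations, are centered and are bounded by $\sqrt2\,b^K$. Hence every moment of $\xi_{j,y}$ is bounded in $m$.

There are countably many pairs $(r,K)$. By diagonal selection, pass to a subsequence along which $\kappa$ and the prefactor in (26) are eventually constant for each pair, and along which all covariances among the $\xi$'s converge.

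For any finite collection of $\xi$'s, group the terms using the smallest $L$ involved. This expresses the collection as a sum of independent centered vectors that are uniformly $O(b^{-L/2})$. By the Lindeberg theorem, the $\xi$'s converge jointly to a centered Gaussian family in which different coordinates $j$ are independent. Therefore the variables (26) converge jointly to elements $Y_{r,K}$ of its $s$th chaos. Their covariances also converge, because their fourth moments are bounded.

By (11) and Lemma 1(i), the variable (26) is within $Cb^{-K}$ of $n^{-1/2}S(\psi_L)$ in $L^2$, uniformly in $m$. Thus $Y_{r,K}$ is Cauchy in $L^2$ as $K\to\infty$, and its limit $Y_r$ lies in the same chaos. The uniformity allows the two limits to be interchanged, for finite-dimensional distributions and for covariances. □
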